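# One Formulation Is Not Enough, but Averaging Two Is: Jointly Convex Simulation Optimization under Input Uncertainty

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual response to input uncertainty is a *formulation*: the data are turned into a posterior distribution or an ambiguity set for the $d$ input parameters, and one risk functional of the objective is minimized. We show that this design is unavoidably inefficient in high dimension, even for Gaussian inputs and objectives that are jointly convex in the decision and the parameter. With $n$ observations, our benchmark is the cost of hedging around the true parameter with the posterior width of $n/s$ observations. Consider any coherent or mean-variance formulation that is chosen independently of the objective and meets a moment condition. To stay within a constant factor of the benchmark on all such problems, it needs $s$ of order at least $\sqrt{d/\log d}$, whatever its prior or ambiguity set. For rotation-invariant formulations the order is $d$, up to a logarithm. In contrast, solving the expectation formulation on each half of the data and averaging the two solutions achieves $s=4$ in every dimension. A version with $K$ blocks costs no more, at every parameter value, than the local average cost of any procedure given $(1-1/K)^2n$ observations. For jointly convex problems in location models, averaging also turns posterior Value-at-Risk into a finite-sample frequentist guarantee.

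## 1 INTRODUCTION

A simulation model with decision $x$ and input parameter $\theta\in\mathbb R^d$ defines the problem

$$\min_{x\in\mathscr X} H(x,\theta^c), \tag{1}$$

where $H$ is the expected or steady-state cost and the true parameter $\theta^c$ is seen only through $n$ observations. Empirical simulation optimization (ESO) substitutes an estimate for $\theta^c$. Zhou and Xie (2015) proposed instead to minimize a risk measure of $H(x,\theta)$ under the posterior distribution of $\theta$. In their one-parameter queueing experiment, this helped greatly when the optimal system was nearly unstable and hurt slightly otherwise. They left open how the formulation should be chosen. Two questions arise from their work.

- Is there a good formulation? That is, can the prior, the risk measure or the ambiguity set be chosen so that the decision is reliable on all well-structured problems, without wasting most of the data?
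- If not, is the obstacle a lack of information, or is it the practice of solving a single hedged problem?

We take "well-structured" from their example. In terms of the service rate, its cost before truncation is *jointly convex* in the decision and the parameter. The same holds for capacity allocation in Jackson networks and for linear programs with uncertain right-hand sides. For this class we answer both questions.

Theorem 1 answers the first negatively, already for Gaussian inputs. It covers arbitrary priors, ambiguity sets and coherent risk measures, provided that they meet a moment condition and do not depend on the objective. Each such formulation loses a factor in sample size that grows polynomially with $d$. The proof constructs a convex problem whose optimality conditions run the perceptron algorithm against the formulation and find a direction in which it is unprotected.

Theorems 2 and 3 show that the information is there. The midpoint of two half-sample solutions loses at most a factor of four, with no dependence on dimension or on the sensitivity of the objective. Consequently, every formulation covered by Theorem 1 is beaten on some problem by a midpoint that uses only an $O(\sqrt{\log d/d})$ fraction of its data (Corollary 1).

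Section 2 discusses earlier work. Section 3 proves the lower bound, and Section 4 analyzes averaging. Section 5 returns to queues, and Section 6 lists what remains open.

## 2 Literature Review

Wu, Zhu, and Zhou (2018) proved consistency and asymptotic normality for the risk formulations. Lam (2021) showed that, for smooth problems of fixed dimension, such modifications cannot improve empirical optimization to first order. Gains remain possible at second order (Gotoh, Kim, and Lim 2025) or with side information (Lam and Wang 2026). Local minimax theories have been developed for smooth problems (Duchi and Ruan 2021, Jiang and Pananjady 2026) and for linear objectives (Yang and Yuan 2026). Our results are non-asymptotic and need no smoothness, but they require joint convexity.

Van Parys, Mohajerin Esfahani, and Kuhn (2021) showed that distributionally robust optimization (DRO) is optimal among formulations whose disappointment probability decays exponentially, in a fixed model as $n\to\infty$. Gupta (2019) showed that ambiguity sets with posterior guarantees can be smaller than confidence regions by a factor of order $\sqrt d$. Hong, Huang, and Lam (2021) and Lam and Qian (2019) split the data to obtain frequentist feasibility with little dependence on dimension. These papers do not compare the resulting cost with that of all other procedures.

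The closest relatives of Theorem 1 are the dimension-dependent lower bounds for empirical risk minimization (Shalev-Shwartz et al. 2010, Feldman 2016). They concern one particular objective. We know of no earlier bound of this kind that covers arbitrary priors and ambiguity sets. The counting argument in our proof is the perceptron argument of Novikoff (1962).

Combining subsample solutions is an established idea (Breiman 1996, Hong and Lam 2015, Sen and Liu 2016, Anderson and Nguyen 2020, Qian et al. 2024). Our coupling is related to data fission (Leiner et al. 2025). What we add on this side is an exact comparison between averaged *posterior-hedged* solutions and arbitrary procedures.

## 3 Limits of a Single Formulation

In this section the data $\phi$ consist of $n$ i.i.d. draws from $N(\theta,I_d)$, together with any external random numbers. Their mean is $Y$, and $Z$ denotes an independent standard normal vector.

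Let $\mathcal F$ be the space of continuous functions on $\mathbb R^d$ with at most quadratic growth. Let $\mathcal H$ be the class of continuous, jointly convex functions $H:\mathscr X\times\mathbb R^d\to[0,\infty)$ such that $H(x,\cdot)\in\mathcal F$ and $H(x,\theta)\to\infty$ as $|x|\to\infty$. Here $\mathscr X$ may be any closed convex subset of a Euclidean space. Each such $H$ is a steady-state simulation objective, since $\theta$ is the long-run average of the input stream.

For $C,s\ge1$, call a procedure $\hat x$ **$(C,s)$-efficient** if, for all $H\in\mathcal H$ and all $\theta$,

$$E_\theta\, H(\hat x,\theta)\le C\,W_s(H,\theta),\qquad W_s(H,\theta)=\inf_x E\,H\big(x,\theta+\sqrt{s/n}\,Z\big). \tag{2}$$

The benchmark $W_s$ is the value of the expectation formulation when the posterior is centered at the truth and has the width of $n/s$ observations. Thus $s$ measures the loss in sample size.

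Call $\Psi:\mathcal F\to\mathbb R$ *coherent* if it is monotone, subadditive and positively homogeneous, and satisfies $\Psi(f+a)=\Psi(f)+a$ for constants $a$ (Artzner et al. 1999). We also require the moment condition $\Psi((|\cdot|^2-r)^+)\to0$ as $r\to\infty$. The main example is $\sup_{Q\in\mathcal Q}E_Qf$, for any set $\mathcal Q$ of distributions under which $|\theta|^2$ is uniformly integrable.

A **formulation** assigns to each $\phi$ a functional $\Psi_\phi:\mathcal F\to(-\infty,\infty]$ that does not depend on $H$. Its decision is a measurable minimizer of $\Psi_\phi(H(x,\cdot))$, with ties broken in any way.

**Assumption 1** There are coherent functionals $\Psi^0_\phi$, measurable in $\phi$, such that $\Psi_\phi\ge\Psi^0_\phi$ and $\Psi_\phi(\varepsilon f)/\varepsilon\to\Psi_\phi^0(f)$ as $\varepsilon\downarrow0$, for every $f\in\mathcal F$.

Coherent formulations qualify with $\Psi^0=\Psi$. They include ESO with any estimator, DRO over any bounded parameter set, and the expectation or Conditional Value-at-Risk (CVaR) under any posterior with finite second moments. Mean-variance qualifies when fourth moments are finite, and entropic risk qualifies for sub-Gaussian posteriors. In these two cases $\Psi^0$ is the expectation. Value-at-Risk (VaR) is treated separately below.

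A formulation is *isotropic* if each $\Psi_\phi$ is invariant under all orthogonal maps about some center, which may depend on $\phi$.

**Theorem 1** There is a universal constant $c_0>0$ such that the following hold for all $d\ge2$ and $n\ge1$.

(i) If a formulation satisfies Assumption 1 and is $(C,s)$-efficient, then $C^2s\ge c_0\sqrt{d/\log d}$.

(ii) If it is also isotropic, then $C^2s\ge c_0\,d/\log d$.

(iii) The isotropic formulation $\Psi_\phi(f)=E_Zf(Y+\sqrt{4d/n}\,Z)$ is $(4,4d+2)$-efficient.

### 3.1 Proof of Theorem 1

Rescale $\theta$ so that $Y\sim N(\theta,I_d)$ and the perturbation in (2) is $\sqrt sZ$. For (i) and (ii), fix a $(C,s)$-efficient formulation and put $S=C^2s$.

**Reduction to the coherent case.** In every test problem below, $\mathscr X$ is a Euclidean space and $G(x)=\Psi^0_\phi(H(x,\cdot))$ is finite, convex and coercive. Let $x_i$ be the decision for $H/i$. For every $x$,

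$$G(x_i)\le i\Psi_\phi(H(x_i,\cdot)/i)\le i\Psi_\phi(H(x,\cdot)/i)\to G(x).$$

So $(x_i)$ is bounded and its cluster points minimize $G$. Fix a true parameter $\theta_0$. Inequality (2) is homogeneous in $H$, so by Fatou's lemma it holds at $\theta_0$ for the minimizer of $G$ that has the smallest $H(\cdot,\theta_0)$.

The proof uses only that *some* minimizer, possibly depending on $\theta_0$, satisfies (2) at $\theta_0$. We may therefore replace $\Psi_\phi$ by $\Psi^0_\phi$, which we write as $\Psi$. Isotropy is preserved.

**Efficiency forces thin tails.** For $B\ge2$ and convex $\ell\ge0$ in $\mathcal F$, define

$$A_B(\ell)=\min_{r\in\mathbb R}\{r+B\,\Psi((\ell-r)^+)\}.$$

This quantity is nonnegative, is monotone in $\ell$, and commutes with adding constants to $\ell$.

**Lemma 1** For all $\theta_0$ and $\lambda>0$,

$$E_{\theta_0}A_B(\ell)\le \frac C\lambda\Big(\log B+3+\log Ee^{\lambda\ell(\theta_0+\sqrt sZ)}\Big).$$

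To see this, consider $H_B(r,\theta)=r+B(\ell(\theta)-r)^+$, which lies in $\mathcal H$. Let $m_\lambda=Ee^{\lambda\ell(\theta_0+\sqrt sZ)}$, which we may assume finite. Using $t^+\le e^{\lambda t}/\lambda$ at $r=\lambda^{-1}\log(Bm_\lambda)$ gives

$$W_s(H_B,\theta_0)\le\lambda^{-1}(\log B+1+\log m_\lambda). \tag{3}$$

Let $r_B$ be the decision for $H_B$. It attains $A_B(\ell)$, and it is nonnegative because the objective is strictly decreasing for $r<0$. Since $r_B\le H_B(r_B,\theta_0)$, its mean is at most $C$ times the right side of (3).

Evaluating the objective for $B$ at $r_{2B}$ gives $A_B\le(r_{2B}+A_{2B})/2$. The moment condition implies $A_{B'}/B'\to0$ as $B'\to\infty$. Iterating therefore yields $A_B\le\sum_{i\ge1}2^{-i}r_{2^iB}$. Taking expectations proves the lemma.

**The truth lies outside the protected region.** Consider a linear functional $\Lambda\le\Psi$ on $\mathcal F$. It is automatically positive, with $\Lambda(1)=1$. Consider also a continuous $w$ with $0\le w\le B$ and $\Lambda(w)=1$. Call the vector $\mu=\Lambda(w\theta)$ a *tail mean*. From $w\ell\le wr+B(\ell-r)^+$ we obtain

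$$\Lambda(w\ell)\le A_B(\ell). \tag{4}$$

**Lemma 2** Put $b=\log B+4$, $R^2=12Sd$ and $D=\sqrt d/3$. Suppose that

$$Sb\le d/4096. \tag{5}$$

Then there is a $\theta_0$ for which the following event has $P_{\theta_0}$-probability at least $1/4$. There is a unit vector $e$ such that all tail means lie in a slab of width $\sqrt d/4$ orthogonal to $e$, and every pair $(\Lambda,w)$ satisfies

$$\langle e,\mu-\theta_0\rangle\ge D,\qquad \Lambda(w|\theta-\theta_0|^2)\le R^2. \tag{6}$$

For the proof, draw $\theta_0\sim N(0,I_d)$. Then $\theta_0=m-Z'/\sqrt2$, where $m=Y/2$ and $Z'$ is standard normal and independent of $\phi$. Take $e=Z'/|Z'|$. The pair $(\phi,e)$ has the same law as $(\phi,e')$, where $e'$ is a uniform direction independent of $(\phi,\theta_0)$. Hence

$$E A_B(|\langle e,\cdot-m\rangle|)\le E A_B(|\langle e',\cdot-\theta_0\rangle|)+E|\langle e',\theta_0-m\rangle|\le\sqrt{2Sb}+1\le2\sqrt{Sb}.$$

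The middle step is Lemma 1, with $m_\lambda\le2e^{s\lambda^2/2}$ and $\lambda=\sqrt{2b/s}$. Lemma 1 with $\lambda=1/(4s)$ also gives

$$EA_B(|\cdot-\theta_0|^2)\le4S(b+d/2)\le3Sd.$$

By the Markov and Chebyshev inequalities and (5), each of the events

$$A_B(|\langle e,\cdot-m\rangle|)\le\sqrt d/8,\qquad A_B(|\cdot-\theta_0|^2)\le R^2,\qquad |Z'|^2\ge d/2$$

has probability at least $3/4$. So their intersection has probability at least $1/4$ for some value of $\theta_0$.

On this intersection, (4) gives $|\langle e,\mu-m\rangle|\le\sqrt d/8$ and the second part of (6). The first part follows from $\langle e,m-\theta_0\rangle=|Z'|/\sqrt2\ge\sqrt d/2$. This proves the lemma.

From now on, translate coordinates so that $\theta_0=0$. Positivity of $\Lambda$ then gives $|\mu|\le R$ on the event of Lemma 2.

**The test problems.** The direction $e$ depends on the data, so it cannot be written into $H$. The optimization itself must find it.

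Let $g(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Let $f_1,\dots,f_L$ be nonnegative quadratic forms in $(x,\theta)$ such that $f_k(0,\theta)\le2|\theta|^2$ and $\sum_k f_k(\cdot,0)$ is positive definite. For $0<\gamma\le1/2$, set $B=32\gamma^{1-L}$ and

$$H((x,r),\theta)=\sum_{k=1}^L\gamma^{k-1}\big[1+r_k+B\,g(f_k(x,\theta)-r_k)\big]. \tag{7}$$

The $k$th bracket is at least $|r_k|$ and at least $f_k+(B-1)g(f_k-r_k)$. Thus $H\in\mathcal H$, and $\Psi(H)$ is coercive.

**Lemma 3** Suppose (5) holds. Then some minimizer of $\Psi(H)$, for some data in the event of Lemma 2, satisfies $f_k(x,0)-r_k<R^2$ for all $k$.

Suppose not. Then on that event the true cost is at least

$$\gamma^{L-1}(B-1)(R^2-1/2)\ge8R^2,$$

so the expected cost is at least $2R^2=24Sd$. On the other hand, take $x=0$ and use (3) with $\ell=2|\theta|^2$ and $\lambda=1/(8s)$. This gives

$$C\,W_s(H,0)\le2C\big[1+8s(b+d/2)\big]\le14Sd,$$

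which contradicts (2). The lemma follows.

We next derive optimality conditions at any minimizer. Since $g'$ is bounded and Lipschitz, a step of length $t\le1$ in a direction $v$ increases $H$ by at most $t\langle v,\nabla H\rangle+t^2\omega$, for some $\omega\in\mathcal F$. Here $\nabla$ is the gradient in $(x,r)$. Minimality and coherence then give $\Psi(\langle v,\nabla H\rangle)\ge0$ for every $v$.

By the Hahn–Banach theorem, the zero functional on the span of these functions extends to a linear $\Lambda\le\Psi$. Thus $\Lambda(\nabla H)=0$.

Put $w_k=Bg'(f_k-r_k)\in[0,B]$. The equation for $r_k$ says that $\Lambda(w_k)=1$, so $\mu_k=\Lambda(w_k\theta)$ is a tail mean. Since $w_k(f_k-r_k)\ge0$, we have

$$r_k\le\Lambda(w_kf_k). \tag{8}$$

**Proof of (i).** Take $L=\lceil16R^2/D^2\rceil=\lceil1728S\rceil$ and $\gamma=1/(8L^2)$. The decision is $(y_1,\dots,y_L)\in(\mathbb R^d)^L$. With $y_0=0$ and $x_k=y_k-y_{k-1}$, let

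$$f_k=|x_k-\theta|^2+|y_{k-1}-\theta|^2 .$$

Suppose (5) holds, and consider any minimizer on the event of Lemma 2. The equations for the $y_k$ are

$$x_k-\mu_k=\gamma(x_{k+1}-y_k)\quad(k<L),\qquad x_L=\mu_L .$$

Let $X=\max_k|x_k|$. These equations give $X\le R+\gamma LX$, so $X\le2R$. It follows that

$$|x_k-\mu_k|\le R/(4L),\qquad |y_k|\le2LR .$$

Up to a small error, $y_k$ is therefore a running sum of tail means. By (6) and (8),

$$f_k(y,0)-r_k\ \ge\ 2\langle y_k,\mu_k\rangle-2R^2\ \ge\ 2\langle y_k,x_k\rangle-3R^2\ \ge\ |y_k|^2-|y_{k-1}|^2-3R^2 .$$

Also, by (6),

$$|y_L|\ge\langle e,y_L\rangle\ge LD-R/4\ge LD/2,$$

so $|y_L|^2\ge4LR^2$. Summing over $k$ gives $\sum_k(f_k(y,0)-r_k)\ge LR^2$. Some term is then at least $R^2$, which contradicts Lemma 3.

Hence (5) fails. Since $b=O(L\log L)=O(S\log2S)$, we conclude that $S^2\log 2S$ is at least a universal constant times $d$. This proves (i).

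**Proof of (ii).** Take $L=2$, $\kappa=384S$ and $\gamma=\kappa^{-2}$. With $x\in\mathbb R^d$, let

$$f_1=|x-\theta|^2,\qquad f_2=|\kappa x-\theta|^2 .$$

Again suppose (5), and work on the event of Lemma 2. The set of tail means is invariant under orthogonal maps about the center $p$ of the formulation. If $\mu$ is a tail mean, so are $p\pm|\mu-p|e$. The slab condition therefore gives $|\mu-p|\le\sqrt d/8$. Consequently,

$$\langle\mu_1,\mu_2\rangle=\tfrac12\big(|\mu_1|^2+|\mu_2|^2-|\mu_1-\mu_2|^2\big)\ge d/9-d/32\ge d/16 .$$

The equation for $x$ is $2x=\mu_1+\mu_2/\kappa$. By (6) and (8),

$$f_2(x,0)-r_2\ge2\kappa\langle x,\mu_2\rangle-R^2\ge\kappa d/16-R^2=R^2 .$$

This contradicts Lemma 3, so (5) fails. Now $b=O(\log2S)$, and (ii) follows.

**Proof of (iii).** A convex $f\ge0$ is at least $f(\theta)$ on a half-space whose boundary contains $\theta$. The standard normal distribution function satisfies $\Phi(-t)\ge e^{-t^2}/\sqrt8$ for $t\ge0$. Hence

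$$f(\theta)\le\sqrt8\,e^{|Y-\theta|^2/(4d)}\,\Psi_\phi(f).$$

Apply this to $f=H(\hat x,\cdot)$, and use $\Psi_\phi(H(\hat x,\cdot))\le\Psi_\phi(H(x,\cdot))$ for a fixed $x$.

On taking expectations, the exponential weight multiplies the variance of $Y$ by $(1-1/(2d))^{-1}\le2$. It contributes the normalizing factor $(1-1/(2d))^{-d/2}\le\sqrt2$. Finally, $EH(x,\theta+\sqrt sZ)$ is nondecreasing in $s$ by convexity. This gives (2) with $C=4$ and $s=4d+2$. ∎

### 3.2 Value-at-Risk

The VaR formulation is not $(C,s)$-efficient for any $C$ and $s$, whatever the posterior. On $H_B=r+B(|\theta|-r)^+$ it returns the posterior $\alpha$-quantile $q$ of $|\theta|$, regardless of $B$. The laws of the data are mutually absolutely continuous, so $E(|\theta^c|-q)^+>0$ when $|\theta^c|$ is large. The cost thus grows linearly in $B$, while the benchmark is $O(\log B)$ by (3). The same argument applies to ESO and to DRO over a bounded set.

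VaR aims at a probability guarantee, so it should also be judged on those terms. In high dimension it fails there too.

**Proposition 1** Let $Y\sim N(\theta^c,I_d)$ with $\theta^c=0$, and use the flat-prior posterior $N(Y,I_d)$. Let $H(x,\theta)=|x-\theta|^2$ if $|2x-\theta|^2\le3d$, and $H=\infty$ otherwise. Fix $\alpha\in(0,1)$. With probability tending to one as $d\to\infty$, the optimal $\mathrm{VaR}_\alpha$ is finite, but every minimizer has infinite true cost.

Indeed, Chebyshev's inequality gives, for every $x$,

$$\mathrm{VaR}_\alpha\, H(x,\cdot)\ge|x-Y|^2+d-O(\sqrt d+|x-Y|).$$

Suppose $0.9d\le|Y|^2\le1.1d$, which has probability tending to one. At $x=Y$ the constraint holds with posterior probability tending to one, so the VaR there is at most $d+O(\sqrt d)$. A minimizer therefore satisfies $|x-Y|=O(d^{1/4})$, and $|2x|^2\ge3.6d-o(d)>3d$. ∎

## 4 Averaged Risk Formulations

We now allow non-Gaussian inputs, and infinite costs such as those of an unstable system.

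**Assumption 2** The set $\mathscr X$ is convex, and $H:\mathscr X\times\mathbb R^d\to[0,\infty]$ is measurable and jointly convex.

**Assumption 3** The data are split into $K\ge2$ blocks, with estimators $T_1,\dots,T_K$. The errors $\varepsilon_j=T_j-\theta^c$ are i.i.d., with a known law that does not depend on $\theta^c$.

Assumption 3 covers location families, and scale families after taking logarithms. Let $\Pi_t$ be the law of

$$t-(\varepsilon_2+\dots+\varepsilon_K)/(K-1).$$

For $K=2$, $\Pi_{T_j}$ is the flat-prior posterior given $T_j$. For larger $K$, it is centered at one block's estimate but has the smaller spread of the other $K-1$ blocks combined.

For a risk measure $\rho$, let $u(t)$ minimize $\rho_{\Pi_t}[H(x,\theta)]$, and let $v(t)$ be the optimal value. We assume that a measurable minimizer exists, as it does for the expectation when $H\in\mathcal H$ and the errors are Gaussian. The **averaged formulation** returns

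$$\bar x=\frac1K\sum_{j=1}^K u(T_j),\qquad \bar v=\frac1K\sum_{j=1}^K v(T_j). \tag{9}$$

**Theorem 2** Under Assumptions 2 and 3, the following hold for every $\theta^c$.

(i) If $\rho$ is the expectation, mean-variance or CVaR, then $EH(\bar x,\theta^c)\le E\bar v$.

(ii) If $\rho$ is $\mathrm{VaR}_\alpha$ or $\mathrm{CVaR}_\alpha$, then $P(H(\bar x,\theta^c)>\bar v)\le K(1-\alpha)$.

Part (i) says that the reported value is free of the optimizer's curse (Smith and Winkler 2006). To prove the theorem, introduce the unobservable points

$$\theta_j=T_j-\frac1{K-1}\sum_{i\ne j}\varepsilon_i .$$

Given $T_j$, the point $\theta_j$ has law $\Pi_{T_j}$. It therefore behaves exactly as a posterior draw for the $j$th problem. Moreover, the errors cancel, so that $K^{-1}\sum_j\theta_j=\theta^c$ for every data set. Joint convexity gives

$$H(\bar x,\theta^c)\le\frac1K\sum_{j=1}^K H(u(T_j),\theta_j). \tag{10}$$

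In case (i), the $j$th term has conditional mean at most $v(T_j)$. In case (ii), it exceeds $v(T_j)$ with conditional probability at most $1-\alpha$, and a union bound finishes the proof. ∎

The proof does not use the optimality of $u$. It applies to approximate solutions, provided $v$ is their actual risk under $\Pi_t$.

### 4.1 Comparison with all other procedures

Let the observations be i.i.d. $N(\theta^c,\Sigma)$, with $\Sigma$ known and positive definite. Let $K$ divide $n$, and let the $T_j$ be the block means.

No procedure can match every competitor at a single point, since a competitor might guess $\theta^c$. We therefore test the competitor at a nearby random parameter

$$\theta'\sim N(\theta^c,\tau^2\Sigma),\qquad \tau^2=\frac{K^2}{(K-1)n}.$$

The competitor may know $H$ and $\theta^c$. It chooses $x'$ after seeing at most $(1-1/K)^2n$ observations from $N(\theta',\Sigma)$.

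**Theorem 3** In this Gaussian model, under Assumption 2, the following hold for every $\theta^c$ and every competitor.

(i) If $\rho$ is the expectation, then

$$EH(\bar x,\theta^c)\le EH(x',\theta'). \tag{11}$$

In particular, for $K=2$ and $\Sigma=I_d$, the rule $\bar x$ is $(1,4)$-efficient in every dimension.

(ii) Let $\rho=\mathrm{VaR}_\alpha$. Suppose the competitor also reports a bound $v'$ with $P(H(x',\theta')>v')\le\beta$. Then, for every $j$ and $z$,

$$P(v(T_j)>z)\le P(v'>z)+\beta/(1-\alpha).$$

For the proof, put $n^*=(1-1/K)^2n$. By sufficiency, the competitor's data can be simulated from a single draw $Y'\sim N(\theta',\Sigma/n^*)$, so we may give it $Y'$ instead. Let $T'=E[\theta'\mid Y']$. Since

$$n^*+\tau^{-2}=\frac{(K-1)n}{K},$$

the posterior of $\theta'$ is $N\big(T',\frac{K}{(K-1)n}\Sigma\big)$, which is exactly $\Pi_{T'}$. Furthermore, $T'$ is normal with mean $\theta^c$ and covariance

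$$\Big(\tau^2-\frac K{(K-1)n}\Big)\Sigma=\frac Kn\Sigma .$$

So $T'$ has the same law as $T_j$.

In case (i), conditioning on the competitor's information gives

$$EH(x',\theta')\ge Ev(T')=E\bar v,$$

and Theorem 2(i) yields (11). Constant competitors with $K=2$ give (2) with $C=1$ and $s=4$.

In case (ii), let $\pi$ be the conditional probability that $H(x',\theta')>v'$. If $\pi\le1-\alpha$, then $v(T')\le v'$. Markov's inequality gives $P(\pi>1-\alpha)\le\beta/(1-\alpha)$. ∎

Combining Theorems 1 and 3, with $s=4n/n'$, gives a direct comparison.

**Corollary 1** Let the inputs be $N(\theta,I_d)$ with $d\ge2$, and let $C\ge1$. Let $n'\le n$ be even, with

$$n'\ge(5/c_0)\,C^2n\sqrt{\log d/d}.$$

For every formulation satisfying Assumption 1, there are $H\in\mathcal H$ and $\theta^c$ with the following property. The formulation's expected cost with $n$ observations is more than $C$ times that of the two-block averaged expectation formulation with $n'$ observations. For isotropic formulations, $\sqrt{\log d/d}$ may be replaced by $\log d/d$.

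Inequality (11) also indicates when hedging is safe. Let $V(\theta)=\inf_xH(x,\theta)$ be finite, with $EV(\theta')<\infty$. Then the regret of $\bar x$ exceeds the local average regret of any competitor, including ESO, by at most

$$J=EV(\theta')-V(\theta^c).$$

This term involves only the curvature of the *optimal value*, and not the sensitivity of the objective. For example, let $H=c(x)+Q(x-\theta)$ on $\mathbb R^d\times\mathbb R^d$, with $c$ and $Q$ convex and nonnegative and $\nabla^2c\preceq aI$. The bound $V(\theta+\Delta)\le c(x+\Delta)+Q(x-\theta)$ gives $J\le a\tau^2\operatorname{tr}\Sigma/2$, however steep the congestion cost $Q$ may be.

The constant $4$ is within a factor of two of the best possible.

**Proposition 2** In the model of Section 3, no procedure of any kind is $(C,s)$-efficient with $s<2$.

Rescale as in Section 3.1, and let $\theta$ denote the first coordinate. Take $H=x+B(\theta-x)^+$ on $x\ge0$, with $B=e^{t^2/(4s)}$ and $t\to\infty$. The benchmark is $O(t)$ at $\theta=2$ and $O(1/B)$ at $\theta=-t$.

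The cost at $\theta=2$ is at least $B$ when $\hat x\le1$, and the cost at $\theta=-t$ is at least $1$ when $\hat x>1$. Efficiency therefore yields a test between these two values with total error $O(te^{-t^2/(4s)})$. Every test has total error at least $2\Phi(-(t+2)/2)=e^{-t^2/8+O(t)}$. Hence $s\ge2$. ∎

## 5 A Queueing Example

Consider the M/M/1 system of Zhou and Xie (2015), with arrival rate $\lambda=e^\theta$ and service rate $\mu$ as the decision. Its cost is

$$H(\mu,\theta)=\frac1{\mu-e^\theta}+c\mu$$

when $\mu>e^\theta$, and infinite otherwise. This function is jointly convex, with optimal value $c\lambda+2\sqrt c$. As in that paper, the realized cost is capped at a level $M$ above the optimal value.

Split $n=2N\ge4$ interarrival times into halves with sums $S_1$ and $S_2$, and let $T_j=\log(N/S_j)$. Assumption 3 holds. Under $\Pi_{T_j}$, the rate $\lambda$ has the conjugate Gamma posterior with shape $N$ and rate $S_j$. If $q_j$ is its $\alpha$-quantile, the averaged VaR decision is

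$$\bar\mu=(q_1+q_2)/2+c^{-1/2}.$$

Take $\alpha=1-e^{-t}$. The standard Gamma tail bound (Boucheron, Lugosi, and Massart 2013, Section 2.4) gives $q_j\le(N+\sqrt{2Nt}+t)/S_j$. Since $E[1/S_j]=\lambda/(N-1)$, Theorem 2(ii) bounds the expected capped regret by

$$c\lambda\,\frac{1+\sqrt{2Nt}+t}{N-1}+2Me^{-t},$$

whatever the optimal utilization.

ESO behaves differently. If $n\to\infty$ with $\sqrt n/(\lambda\sqrt c)\to z$, the central limit theorem shows that it produces an unstable queue with limiting probability $\Phi(-z)$. Its failure thus persists until $n$ is well above $c\lambda^2$. This threshold equals $100$ in the first experiment of Zhou and Xie and $1$ in the second, in agreement with their tables.

With one parameter, a single VaR problem would also work. The advantage of (9) is that its guarantee carries over to networks. Suppose $d$ independent Poisson streams each supply $n$ interarrival times, and the cost is

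$$H(x,\theta)=c(x)+\sum_l\frac{w_l}{x_l-\sum_ia_{li}e^{\theta_i}},$$

with $H=\infty$ if some denominator is nonpositive. Here $w_l>0$, $a_{li}\ge0$, and $c\ge0$ is convex on a convex set of capacity plans.

Suppose both VaR problems have finite value, as they do when capacities are unconstrained. Then, with probability at least $1-2(1-\alpha)$, the midpoint plan stabilizes every station and costs at most $\bar v$. The level $\alpha$ needs no correction for the number of streams, stations or constraints. Proposition 1 shows that a single VaR problem has no such guarantee over jointly convex problems in general.

## 6 Conclusion and future directions

For jointly convex problems with Gaussian inputs, no choice of prior, ambiguity set or risk measure satisfying Assumption 1 is efficient uniformly in the dimension. The obstacle is the use of a single hedged problem, since averaging the solutions of two removes it.

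Several questions remain. For formulations that are not isotropic, we have not closed the gap between $\sqrt{d/\log d}$ and $d$. The best constant $s$ for unrestricted procedures lies between $2$ and $4$.

Theorem 1 is a worst-case statement, and it does not cover formulations that are tuned to the objective or applied to the regret. Theorem 3 requires Gaussian errors with known covariance, and Theorem 2 requires a known error law. Extending them to other input models, and accounting for the simulation effort needed to solve the $K$ problems, are natural next steps.

## REFERENCES

Anderson, E., and H. Nguyen. 2020. "When can we improve on sample average approximation for stochastic optimization?" *Operations Research Letters* 48 (5): 566–572.

Artzner, P., F. Delbaen, J.-M. Eber, and D. Heath. 1999. "Coherent measures of risk". *Mathematical Finance* 9 (3): 203–228.

Boucheron, S., G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

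Breiman, L. 1996. "Bagging predictors". *Machine Learning* 24: 123–140.

Duchi, J. C., and F. Ruan. 2021. "Asymptotic optimality in stochastic optimization". *Annals of Statistics* 49 (1): 21–48.

Feldman, V. 2016. "Generalization of ERM in stochastic convex optimization: The dimension strikes back". In *Advances in Neural Information Processing Systems* 29.

Gotoh, J., M. J. Kim, and A. E. B. Lim. 2025. "A data-driven approach to beating SAA out-of-sample". *Operations Research*. arXiv:2105.12342.

Gupta, V. 2019. "Near-optimal Bayesian ambiguity sets for distributionally robust optimization". *Management Science* 65 (9): 4242–4260.

Hong, L. J., Z. Huang, and H. Lam. 2021. "Learning-based robust optimization: Procedures and statistical guarantees". *Management Science* 67 (6): 3447–3467.

Hong, L. J., and H. Lam. 2015. "A statistical perspective on linear programs with uncertain parameters". In *Proceedings of the 2015 Winter Simulation Conference*.

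Jiang, L., and A. Pananjady. 2026. "Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation?" arXiv:2603.25657.

Lam, H. 2021. "On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective". arXiv:2105.13419.

Lam, H., and H. Qian. 2019. "Combating conservativeness in data-driven optimization under uncertainty: A solution path approach". arXiv:1909.06477.

Lam, H., and T. Wang. 2026. "Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation". arXiv:2608.04312.

Leiner, J., B. Duan, L. Wasserman, and A. Ramdas. 2025. "Data fission: Splitting a single data point". *Journal of the American Statistical Association* 120.

Novikoff, A. B. J. 1962. "On convergence proofs on perceptrons". In *Symposium on the Mathematical Theory of Automata* 12, 615–622.

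Qian, H., D. Ying, H. Lam, and W. Yin. 2024. "Subsampled ensemble can improve generalization tail exponentially". arXiv:2405.14741.

Sen, S., and Y. Liu. 2016. "Mitigating uncertainty via compromise decisions in two-stage stochastic linear programming: Variance reduction". *Operations Research* 64 (6): 1422–1437.

Shalev-Shwartz, S., O. Shamir, N. Srebro, and K. Sridharan. 2010. "Learnability, stability and uniform convergence". *Journal of Machine Learning Research* 11: 2635–2670.

Smith, J. E., and R. L. Winkler. 2006. "The optimizer's curse: Skepticism and postdecision surprise in decision analysis". *Management Science* 52 (3): 311–322.

Van Parys, B. P. G., P. Mohajerin Esfahani, and D. Kuhn. 2021. "From data to decisions: Distributionally robust optimization is optimal". *Management Science* 67 (6): 3387–3402.

Wu, D., H. Zhu, and E. Zhou. 2018. "A Bayesian risk approach to data-driven stochastic optimization: Formulations and asymptotics". *SIAM Journal on Optimization* 28 (2): 1588–1612.

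Yang, H., and M. Yuan. 2026. "Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization". arXiv:2611.25007.

Zhou, E., and W. Xie. 2015. "Simulation optimization when facing input uncertainty". In *Proceedings of the 2015 Winter Simulation Conference*.
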